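\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{Which shapes can the landscape of information take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the level sets of the mutual information $I(S:X,Y)$ over all distributions with prescribed strictly positive marginals $P_{S,X}$ and $P_{S,Y}$, where $S$ is a stimulus and $X,Y$ are neurons. For two binary neurons and $n\geq2$ stimuli, we find the exact maximum of the total Betti number, which is asymptotic to $3^{n+1}/(4\sqrt{\pi n})$. When $n$ is allowed to vary, we also classify these level sets up to suspension and wedge summands that are spheres. Every nonempty one is stably a wedge of spheres and Moore spaces, and every finite sequence of finite abelian groups occurs, after a shift of degrees, as the torsion in the homology of one. Thus their Betti numbers can depend on the coefficient field, yet none has the homotopy type of $\mathbb{CP}^2$. If the neurons may have arbitrarily many states, every finite simplicial complex occurs up to homotopy. All our examples persist on open sets of marginals and levels.
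\end{abstract}

\tableofcontents

\section{Introduction: from the lowest point to the whole landscape}

Let $S,X,Y$ be fair bits, with each of $X$ and $Y$ independent of $S$. The joint distributions meeting this description form a square. The information $I(S:X,Y)$ vanishes on one diagonal and reaches one bit at the two remaining corners, where $S$ is the XOR of $X$ and $Y$ or its negation. Each intermediate level set consists of two arcs. In the language of neuroscience, there are two essentially different ways for the correlations of two neurons to carry a given amount of information about the stimulus.

In general, recording the neurons one at a time confines the joint distribution to a polytope $\Delta_P$, on which $I$ is convex. Most work on this polytope concerns the lowest point of $I$. It underlies the minimum information principle \cite{GSVT} and the BROJA decomposition \cite{BROJA}, and its location is studied in \cite{RSJ,Huang}. In the closing discussion of \cite{Huang}, Huang suggests describing the rest of the landscape by the Betti numbers of the level sets $I^{-1}(\tau)$, recorded as functions of $\tau$.

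This suggestion raises a question that we have not found in the literature: \emph{which spaces can these level sets be?} The answer decides how large the proposed statistic can get, whether it depends on the coefficient field, and what it leaves out.

In Section \ref{faces} we reduce the question to the faces of $\Delta_P$. We then treat the main model of \cite{Huang}, two binary neurons with strictly positive marginals and $n$ stimuli. Section \ref{betti} gives sharp bounds for the Betti numbers. In Section \ref{moore} we show that, after enough suspensions, every nonempty level set splits into spheres and Moore spaces. The reason is that the stimuli interact through a single number, the signal correlation. In Section \ref{torsion} we show that this one number already suffices to produce arbitrary torsion, given enough stimuli and up to a shift of degrees. These two results are the core of the paper. Finally, in Section \ref{large}, we see that all restrictions on the homotopy type disappear when the state spaces of the neurons may also grow.

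The closest topological work we know is that of Pakianathan and Winfree \cite{PW}. They prove that threshold subcomplexes of a simplex are wedges of spheres, and that every finite complex is a union of threshold complexes. Binary neurons lead to a class in between, namely unions of threshold subcomplexes of a cross-polytope that are ordered along a line. Studying a space through such a family is familiar from pencils of quadrics \cite{AL}, and arbitrary torsion is known for intersections of many quadrics \cite{BM}. Our bound on Betti numbers is a cubical counterpart of the Bj\"orner--Kalai bound for simplicial complexes \cite{BK}. Subset sums, which drive our construction of torsion, were used in \cite{KSS} to prove hardness of entropy optimisation. In neuroscience, the topology of level sets has been used for a different function, the tuning map of a single neuron \cite{WP}.

\section{Level sets of mutual information}

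\textbf{Set up and convention}: all state spaces are finite, logarithms are natural, and homology has integer coefficients unless a field is named. We write $P$ for a pair of marginals $(P_{S,X},P_{S,Y})$ with a common prior $\pi_s=P(S=s)>0$. It has \emph{full support} if all entries of both marginals are positive. The \emph{correlation domain} $\Delta_P$ is the polytope of joint distributions with these marginals. The function $I=I(S:X,Y)$ is continuous and convex on it, and
\[
L_\tau=\{Q\in\Delta_P: I(Q)=\tau\}.
\]
For a function $g$ on a set and a subset $A$, we write $g(A)=\sum_{x\in A}g_x$.

In the \emph{binary source model}, $S\in\{1,\dots,n\}$, the neurons are binary, and $P$ has full support. Let $p_s,q_s\in(0,1)$ be the firing probabilities given $S=s$, and put
\[
M(p,q;t)=\begin{bmatrix}pq+t&p(1-q)-t\\(1-p)q-t&(1-p)(1-q)+t\end{bmatrix}.
\]
The conditional distribution of $(X,Y)$ given $s$ is $Q_s=M(p_s,q_s;t_s)$. So $\Delta_P$ is the box $\prod_s[t_s^{min},t_s^{Max}]$, and $t=0$ is the \emph{shuffle distribution}. The pooled table $\bar Q=\sum_s\pi_sQ_s$ has fixed marginals $\bar p,\bar q$.

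Let $J_s(t)$ and $J(u)$ be the mutual informations between the rows and columns of $M(p_s,q_s;t)$ and of $M(\bar p,\bar q;u)$. Suppose that $X$ and $Y$ are independent under the shuffle distribution. Then $\bar Q=M(\bar p,\bar q;\sum_s\pi_st_s)$, and the identity $I=H(\bar Q)-\sum_s\pi_sH(Q_s)$ becomes
\begin{equation}\label{landscape}
I(t)=I(0)+\sum_s\pi_sJ_s(t_s)-J\Big(\sum_s\pi_st_s\Big).
\end{equation}

We begin with an example in which the last term is negligible.

\begin{example}\label{skeleton}
Fix $n\geq2$. Take $\pi_s=1/n$ and $p_s=1/2$ for all $s$, with $q_1=1-\eps$ and $q_s=\eps$ for $s\geq2$. Then \eqref{landscape} applies and $\Delta_P=[-\eps/2,\eps/2]^n$. Since $\bar q\to1/n$ as $\eps\to0$, the last term of \eqref{landscape} is $O(\eps^2)$ throughout the box. Also $J_s\geq0$, $J_s(0)=0$ and $J_s(\pm\eps/2)=\eps\log2+O(\eps^2)$. Hence the minimum of $I$ on a face of codimension $j$ is
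\[
I(0)+\frac jn\,\eps\log 2+O(\eps^2).
\]
For small $\eps$ and any $0\leq d\leq n-1$, there is therefore a level $\tau$ such that $I>\tau$ on every face of dimension at most $d$, while $I$ drops below $\tau$ on every larger face.
\end{example}

\subsection{Over the faces of the correlation domain}\label{faces}

Here the state spaces are arbitrary and $P$ may have zeros. At $\tau=\min I$ the level set is convex, so only higher levels are of interest.

\begin{definition}
For a nonempty face $F$ of $\Delta_P$, let $m(F)=\min_FI$. Let $K_\tau$ be the union of the faces with $m(F)\geq\tau$. A level $\tau>\min I$ is \textbf{regular} if it differs from every $m(F)$.
\end{definition}

For a linear functional $\varphi$ on a vector space containing $\Delta_P$, let $F_P(\varphi)$ be the face on which $\varphi$ is maximal. Put $\Omega_\tau=\{\varphi:m(F_P(\varphi))\geq\tau\}$.

\begin{lemma}\label{facelemma}
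If $\tau>\min I$, then $L_\tau\simeq K_\tau\simeq\Omega_\tau$.
\end{lemma}

\begin{proof}
Choose a relative interior point $O$ with $I(O)<\tau$. On the segment from $O$ to a boundary point $Q$, the convex function $I$ takes the value $\tau$ exactly once if $I(Q)\geq\tau$, and never otherwise. By compactness, radial projection is a homeomorphism from $L_\tau$ to $\partial\Delta_P\cap\{I\geq\tau\}$.

Now treat the proper faces $F$ with $m(F)<\tau$ in order of decreasing dimension. Push radially away from a relative interior point of $F$ at which $I<\tau$. By convexity this deformation retracts $F\cap\{I\geq\tau\}$ onto $\partial F\cap\{I\geq\tau\}$. It extends by the identity, because the relative interiors of all faces strictly containing $F$ have already been cleared. What remains at the end is $K_\tau$.

For a face $F\subset K_\tau$, the set $O_F=\{\varphi:F_P(\varphi)\subset F\}$ is open, and it is star-shaped about any $\varphi$ with $F_P(\varphi)=F$. These sets cover $\Omega_\tau$, and $O_F\cap O_G=O_{F\cap G}$, with $O_\emptyset=\emptyset$. So this cover has the same nerve as the cover of $K_\tau$ by its faces. The nerve theorem \cite{Bjorner} finishes the proof.
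\end{proof}

\begin{lemma}\label{stable}
Let $\tau$ be regular for $P$. For all marginals $P'$ on the same state spaces and levels $\tau'$ sufficiently close to $P$ and $\tau$, the level set of $(P',\tau')$ is homotopy equivalent to that of $(P,\tau)$.
\end{lemma}

\begin{proof}
We use the sensitivity theorem of linear programming \cite[Thm.~10.5]{Schrijver}. For a fixed constraint matrix, the set of optimal solutions is Lipschitz in the right-hand side for the Hausdorff distance, as long as the optimum is finite, and the constant does not depend on the objective. Thus $F_{P'}(\varphi)\to F_P(\varphi)$ uniformly in $\varphi$ as $P'\to P$. Since $I$ is uniformly continuous on the probability simplex, the minima of $I$ on these faces converge uniformly as well. Taking $\varphi=0$ shows that $\tau'$ stays above the global minimum. By regularity, $\Omega_\tau$ does not change, and Lemma \ref{facelemma} applies.
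\end{proof}

In the binary source model it helps to pass to the dual polytope. Let $\Diamond\cong\Sph^{n-1}$ be the boundary of the cross-polytope. Its faces are the sets $A\subset\{\pm1,\dots,\pm n\}$ that contain no pair $\{s,-s\}$. Let $F_A$ be the face of the box on which $t_s=t_s^{Max}$ for $s\in A$ and $t_s=t_s^{min}$ for $-s\in A$, and write $m(A)=m(F_A)$. Then
\[
N_\tau=\{A\in\Diamond:m(A)<\tau\}
\]
is a simplicial complex. For $\varphi\in\R^n$, the face $F_P(\varphi)$ is determined by the signs of the coordinates of $\varphi$. So Lemma \ref{facelemma} gives
\begin{equation}\label{complement}
L_\tau\simeq|\Diamond|\setminus|N_\tau|\qquad(\tau>\min I).
\end{equation}

\subsection{Betti numbers of the binary source model}\label{betti}

For $0\leq d\leq n-1$, put $\gamma(n,d)=\sum_{i=d}^{n-1}\binom id2^{i-d}$.

\begin{theorem}\label{bettithm}
In the binary source model with $n\geq2$, the reduced Betti numbers of every level set, over any field, satisfy
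\[
\sum_{d=0}^{n-1}\frac{\tilde\beta_d(L_\tau)}{\gamma(n,d)}\leq1 .
\]
For each $d$, there is a nonempty open set of pairs $(P,\tau)$ on which $\tilde\beta_d=\gamma(n,d)$. Hence the largest possible total reduced Betti number is exactly
\[
\max_d\gamma(n,d)=(1+o(1))\,\frac{3^{n+1}}{4\sqrt{\pi n}} .
\]
\end{theorem}

\begin{proof}
The box has $f_d=\binom nd2^{n-d}$ faces of dimension $d$, and its augmented chain complex is exact. Let $\gamma_d$ be the dimension of its space of $d$-cycles. Then $f_d=\gamma_d+\gamma_{d-1}$ with $\gamma_{-1}=1$. Therefore
\[
\sum_{d\geq0}\gamma_dx^d=\frac{(2+x)^n-1}{1+x}=\sum_{i<n}(2+x)^i,
\]
so $\gamma_d=\gamma(n,d)$.

We may assume that $\tau>\min I$ and $K_\tau\neq\emptyset$. Let $\phi_d$ be the fraction of $d$-faces that lie in $K_\tau$, and let $r_d$ be the rank of the boundary map on those faces. Choose $\gamma_{d-1}$ faces of the box of dimension $d$ with independent boundaries, and apply a uniformly random combinatorial symmetry of the box. The symmetries are transitive on $d$-faces, so on average $\phi_d\gamma_{d-1}$ of the chosen faces land in $K_\tau$. Thus $r_d\geq\phi_d\gamma_{d-1}$, and
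\[
\tilde\beta_d=\phi_df_d-r_d-r_{d+1}\leq(\phi_d-\phi_{d+1})\gamma_d .
\]
Dividing by $\gamma_d$ and summing gives the inequality.

In Example \ref{skeleton} the level is regular and $K_\tau$ is the $d$-skeleton, for which $\tilde\beta_d=\gamma_d$. Lemma \ref{stable} gives the open set. Finally,
\[
\gamma(n,d)=\sum_{i<n}3^i\Pr(\mathrm{Bin}(i,1/3)=d).
\]
Only the terms with $i\geq n-\log^2n$ affect the leading order of the maximum. By the local limit theorem, the maximum is asymptotic to $\frac{3^n}2\cdot\frac{3}{2\sqrt{\pi n}}$.
\end{proof}

\subsection{A line of threshold complexes}\label{moore}

A \emph{Moore space} here is a sphere $\Sph^j$, $j\geq1$, with a $(j+1)$-cell attached by a map of degree at least $2$. Two finite complexes are \emph{stably equivalent} if they become homotopy equivalent after finitely many suspensions.

\begin{theorem}\label{moorethm}
In the binary source model, for every $n$, each nonempty level set is stably equivalent to a finite wedge of spheres and Moore spaces. In particular, its stable homotopy type is determined by its integral homology.
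\end{theorem}

The idea is to freeze the signal correlation, after which the stimuli contribute additively.

\begin{definition}
A \textbf{threshold complex} is a complex $T=\{A\in\Diamond:g(A)<h\}$, where $g\geq0$ is a weight on the vertices of $\Diamond$ and $h>0$.
\end{definition}

We write $\Sigma T$ for the unreduced suspension, based at one pole, with $\Sigma\{\emptyset\}=\Sph^0$. We write $\pi_j^{st}$ for stable homotopy groups. We need to know that threshold complexes split into spheres, and also that the splittings respect inclusions.

\begin{lemma}\label{natural}
For a threshold complex $T$, the groups $\tilde H_j(\Sigma T)$ are free. The Hurewicz map has a section $\rho_j:\tilde H_j(\Sigma T)\to\pi_j^{st}(\Sigma T)$ that commutes with all inclusions of threshold complexes.
\end{lemma}

\begin{proof}
See Appendix \ref{naturalproof}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moorethm}]
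We may assume $\tau>\min I$. Let $U$ be the open interval on which $M_u=M(\bar p,\bar q;u)$ is strictly positive. With $D$ the Kullback--Leibler divergence, the standard compensation identity reads
\[
\sum_s\pi_sD(Q_s\|M_u)=I(Q)+D(\bar Q\|M_u).
\]
The table $\bar Q$ lies in the closure of $\{M_u:u\in U\}$, so the last term has infimum $0$. Hence
\[
m(A)=\inf_{u\in U}\psi_A(u),\qquad \psi_A(u)=\min_{t\in F_A}\sum_s\pi_sD(Q_s\|M_u).
\]
For fixed $u$, the minimisation separates over $s$. Thus $\psi_A(u)=\psi_\emptyset(u)+g_u(A)$, where $g_u\geq0$ is the cost of moving one coordinate $t_s$ from its best position to an end of its interval. Moreover $\psi_A$ is finite and convex on $U$, because $D$ is jointly convex.

It follows that each $U_A=\{u:\psi_A(u)<\tau\}$ is an open interval, possibly empty, contained in $U_\emptyset\neq\emptyset$. For $u\in U_\emptyset$, the set $T_u=\{A:u\in U_A\}$ is a threshold complex, and $N_\tau=\bigcup_uT_u$.

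The endpoints of the intervals $U_A$ cut $U_\emptyset$ into finitely many open pieces, and $T_u$ is constant on each piece. Going from left to right, let $T_1,T_3,\dots$ be its values on the pieces, and let $T_2,T_4,\dots$ be its values at the cut points. Since the $U_A$ are open intervals,
\[
(T_1\cup T_3\cup\dots\cup T_{2i-1})\cap T_{2i+1}=T_{2i}\subset T_{2i-1}.
\]
So $\Sigma N_\tau$ is the homotopy colimit of $\Sigma T_1\supset\Sigma T_2\subset\Sigma T_3\supset\cdots$. Stably, it is the cone of the Mayer--Vietoris map
\begin{equation}\label{MV}
\bigvee_i\Sigma T_{2i}\longrightarrow\bigvee_i\Sigma T_{2i+1},
\end{equation}
which is the difference of the two inclusions on each summand.

Choose bases of all the homology groups and apply the sections $\rho_j$. This gives a stable map from a wedge of spheres to each $\Sigma T_i$. It is an isomorphism on homology, hence a stable equivalence. Because the sections commute with inclusions, these equivalences turn \eqref{MV} into a wedge, over $j$, of maps from $j$-spheres to $j$-spheres. There are no components between spheres of different dimensions. Each of these maps is an integer matrix. Putting the matrices in Smith normal form shows that $\Sigma N_\tau$ is stably a wedge of spheres and Moore spaces.

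If $N_\tau=\{\emptyset\}$, then $L_\tau\simeq\Sph^{n-1}$. Otherwise we use Spanier--Whitehead duality \cite{SW}: the complement of a nonempty proper subcomplex of a sphere is, up to a shift, its stable dual. By \eqref{complement}, this applies to $L_\tau$ and $N_\tau$. Duality preserves finite wedges, spheres, and the degree of a map between spheres, so it also preserves Moore spaces up to a shift.
\end{proof}

\begin{corollary}\label{forbidden}
In the binary source model, the Steenrod squares $Sq^i$ with $i\geq2$ vanish on $H^*(L_\tau;\mathbb F_2)$. In particular, neither $\mathbb{CP}^2$ nor $\mathbb{RP}^4$ is a retract of a level set, even up to homotopy.
\end{corollary}

\begin{proof}
These operations are stable, and they vanish on spheres and Moore spaces for reasons of degree. On both projective spaces, $Sq^2\neq0$.
\end{proof}

\subsection{Torsion from rare stimuli}\label{torsion}

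Threshold complexes have no torsion, and neither do the extremal examples of Theorem \ref{bettithm}. One might expect that the Moore spaces in Theorem \ref{moorethm} never appear. In fact they all do.

\begin{theorem}\label{torsionthm}
Let $G_1,\dots,G_r$ be finite abelian groups. There are integers $n,d$ and a nonempty open set of pairs $(P,\tau)$, in the binary source model with $n$ stimuli, on which the torsion subgroup of $H_{d+e}(L_\tau)$ is $G_e$ for $1\leq e\leq r$, and all other homology groups are free.

For a single nontrivial group $G$, one can take $n=O(\log|G|)$. For $G=\Z/2$, one can take $n=21$.
\end{theorem}

Together, Theorems \ref{moorethm} and \ref{torsionthm} give the classification announced in the introduction. \emph{Up to suspension and sphere summands, the level sets of two binary neurons are exactly the finite wedges of Moore spaces.}

The proof has an analytic half and a combinatorial half. For the first, we add rare stimuli to four common ones. The minimum of $I$ on a face is additive in the rare stimuli to first order. To second order, the signal correlation contributes minus a square. This leads to the following complexes.

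\begin{definition}
Let $V$ be a finite set with weights $c:V\to\Z_{>0}$ and $a,b:V\to\R$, and let $0<h<c(V)$ be an integer. Assume that $a(B)\neq b(B)^2$ whenever $c(B)=h$. The associated \textbf{parabolic complex} is
\[
\Gamma=\{B\subset V:c(B)<h\}\ \cup\ \{B\subset V:c(B)=h,\ b(B)^2<a(B)\}.
\]
\end{definition}

\begin{proposition}\label{realise}
For every parabolic complex $\Gamma$, there is a binary source model with $|V|+4$ stimuli and a regular level $\tau$ such that $\tilde H_{j+5}(L_\tau)\cong\tilde H_j(\Gamma)$ for all $j$.
\end{proposition}

\begin{proof}
See Appendix \ref{realiseproof}.
\end{proof}

\subsubsection{A parabolic complex with prescribed torsion}

By Lemma \ref{presentation}, there is a common $k\geq1$ such that
\[
G_e\cong\Z^k/\langle\mathbf 1_R:R\in\mathcal R_e\rangle ,
\]
where $\mathcal R_e$ is a family of nonempty subsets of $[k]=\{1,\dots,k\}$, each of size at most three. Let $\mathcal R_e'$ consist of the sets of size different from one that are contained in a member of $\mathcal R_e$. This includes the empty set. Put
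\[
\Lambda=4^k,\qquad W=2\cdot r!,\qquad h=k+1+W,\qquad\omega_R=\sum_{i\in[k]\setminus R}2^{i-1}.
\]
The set $V$ has three kinds of elements.
\begin{enumerate}
\item \emph{Letters} $(i,\ell)$, for $i\in[k]$ and $\ell\in\{-1,0,1\}$. They have
\[
c=1,\qquad a=2^{i}\Lambda|\ell|,\qquad b=2^{i-1}\ell+\xi_i .
\]
\item \emph{Markers}, forming disjoint sets $Z_1,\dots,Z_r$ with $|Z_e|=e$. A marker $z\in Z_e$ has
\[
c=W/e,\qquad a=0,\qquad b=\xi_z .
\]
\item \emph{Labels} $(e,R,\eta)$, where either $\eta=-1$ and $R\in\mathcal R_e$, or $\eta=1$ and $R\in\mathcal R_e'$. They have
\[
c=1,\qquad a=\Lambda^2-2\Lambda\omega_R+\tfrac12,\qquad b=\eta(\Lambda-\omega_R)-\sum_{i\in[k]}\xi_i-\sum_{z\in Z_e}\xi_z .
\]
\end{enumerate}
Choose the numbers $\xi$ linearly independent over $\mathbb Q$. Then multiply them by a common factor so large that $b(B)^2>a(B)$ for every $B\subset V$ in whose sum $b(B)$ the $\xi$'s do not cancel. We identify a \emph{word} $\ell\in\{-1,0,1\}^k$ with the set of letters $\{(i,\ell_i):i\in[k]\}$.

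\begin{lemma}\label{select}
These data define a parabolic complex $\Gamma$. Its faces of weight $h$ are the sets $\{w\}\cup Z_e\cup\ell$, where $w=(e,R,\eta)$ is a label and the word $\ell$ either contains the letter value $-\eta$, or equals $\eta\mathbf 1_{[k]\setminus R}$.
\end{lemma}

\begin{proof}
Suppose that $c(B)=h$ and the $\xi$'s cancel in $b(B)$. Let $\nu$ be the number of labels in $B$. Then $B$ has $\nu$ letters in each position. For each $e$, it contains either one label with first entry $e$ and all of $Z_e$, or no such label and none of $Z_e$. Hence $c(B)=\nu h$, so $\nu=1$ and $B=\{w\}\cup Z_e\cup\ell$.

For such a set, put $y=\sum_i2^{i-1}\eta\ell_i-\omega_R$. Then $b(B)=\eta(\Lambda+y)$ and
\[
a(B)-b(B)^2=\tfrac12+\Lambda\sum_i2^{i}(|\ell_i|-\eta\ell_i)-y^2 .
\]
This is never zero, as $y$ is an integer. If some $\ell_i=-\eta$, the middle term is at least $4\Lambda=4^{k+1}>y^2$, and the expression is positive. Otherwise the middle term vanishes, and the expression is positive exactly when $y=0$. By uniqueness of binary expansions, this means $\ell=\eta\mathbf 1_{[k]\setminus R}$.
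\end{proof}

Each label will contribute exactly one relation. The two signs of $\eta$ use opposite sides of the parabola, and they express their relations in two different bases. The torsion comes from the change of basis.

\begin{proposition}\label{homology}
The torsion subgroup of $\tilde H_{k-1+e}(\Gamma)$ is $G_e$ for $1\leq e\leq r$. The other homology groups of $\Gamma$ are free.
\end{proposition}

\begin{proof}
\emph{Separating the markers.} Regard the augmented chain complex of $\Gamma$ as a subgroup of the exterior algebra on $V$. Its differential $\partial$ is the antiderivation sending each vertex to $1$. Let $\partial'$ be the antiderivation sending letters and labels to $1$ and markers to $0$.

Fix a letter $v_0$. Let $\Phi$ be the algebra automorphism that fixes letters and labels and sends each marker $z$ to $z-v_0$. Then $\partial\Phi=\Phi\partial'$. Markers have $c\geq2$, so $\Phi$ changes a monomial only by monomials of smaller weight $c$. Hence $\Phi$ restricts to an automorphism of the chain group of $\Gamma$, and we may compute homology using $\partial'$.

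This splits the chain complex as a direct sum over the sets $Z$ of markers. The summand for $Z$ is the chain complex of
\[
\Gamma_Z=\{B\text{ free of markers}:B\cup Z\in\Gamma\},
\]
shifted up by $|Z|$. Unless $Z$ is one of the $Z_e$, the complex $\Gamma_Z$ is void or a skeleton of a simplex, so it has no torsion.

The complex $\Gamma_{Z_e}$ consists of all sets of at most $k$ letters and labels, together with the $(k+1)$-sets $\{w\}\cup\ell$ given by Lemma \ref{select}. Its only possible torsion is therefore in dimension $k-1$. That torsion equals the torsion of the cokernel of the top boundary map
\begin{equation}\label{top}
\sum_ww\wedge f_w\ \longmapsto\ \sum_wf_w-\sum_ww\wedge\partial f_w .
\end{equation}
Here $w$ runs over the labels with first entry $e$, and $f_w$ is a combination of the words allowed for $w$.

\emph{One relation for each label.} Let $\mathcal W=(\Z^3)^{\otimes k}$ be the free abelian group on words. The kernel $\mathcal Z$ of $\partial$ on $\mathcal W$ consists of the arrays whose sums along all coordinate lines vanish. For either sign $\eta$, such an array is determined by its values on $\{0,\eta\}^k$, and these values are arbitrary. The same is true over any field.

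For $w=(e,R,\eta)$, let $\mathcal M_w$ be spanned by the words that contain $-\eta$. Let $\zeta_w\in\mathcal Z$ be the array whose restriction to $\{0,\eta\}^k$ is the indicator of $\eta\mathbf 1_{[k]\setminus R}$. Then $f_w$ ranges over $\mathcal M_w\oplus\Z\zeta_w$.

The map $\partial$ is injective on $\mathcal M_w$ modulo every prime, so it embeds $\mathcal M_w$ as a direct summand. In the cokernel of \eqref{top}, the relations coming from $\mathcal M_w$ thus only eliminate the free summand $w\wedge\partial\mathcal M_w$. So the cokernel is $\mathcal W/\langle\zeta_w\rangle$ plus a free group. As $\mathcal Z$ is a direct summand of $\mathcal W$, its torsion is that of $\mathcal Z/\langle\zeta_w\rangle$.

\emph{Changing the basis.} Identify $\mathcal Z$ with the integer arrays on $\{0,1\}^k$. Let $\delta_R$ be the indicator of the word whose zeros are exactly $R$. If $\eta=1$, then $\zeta_w=\delta_R$. If $\eta=-1$, then $\zeta_w$ is the tensor product with factor $\mathbf e_0-\mathbf e_1$ for $i\in R$ and factor $\mathbf e_{-1}-\mathbf e_1$ for $i\notin R$. Restricting it to $\{0,1\}^k$ gives
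\[
\zeta_w=\sum_{R'\subset R}(-1)^{k-|R'|}\delta_{R'} .
\]
The labels with $\eta=1$ kill every term here with $|R'|\neq1$, which leaves $\pm\sum_{i\in R}\delta_{\{i\}}$. Therefore $\mathcal Z/\langle\zeta_w\rangle$ is $G_e$ plus a free group.
\end{proof}

\begin{proof}[Proof of Theorem \ref{torsionthm}]
Combine Propositions \ref{realise} and \ref{homology} with Lemma \ref{stable}, taking $d=k+4$. For $r=1$, the number of stimuli is $3k+|\mathcal R_1|+|\mathcal R_1'|+5$. Since $|\mathcal R_1'|\leq4|\mathcal R_1|+1$, this is $O(\log|G|)$ by Lemma \ref{presentation}.

For $\Z/2$, take $k=3$ and let $\mathcal R_1$ consist of the three pairs. Then $|\mathcal R_1'|=4$, so there are $21$ stimuli, and the torsion lies in $H_8$.
\end{proof}

\subsection{Larger state spaces}\label{large}

The proof of Theorem \ref{moorethm} relied on the pooled table having one free parameter. Without a bound on the state spaces, nothing like that theorem holds.

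\begin{theorem}\label{universal}
Let $C$ be a nonempty finite simplicial complex. There are finite state spaces for $S,X,Y$ and a nonempty open set of pairs $(P,\tau)$, with $P$ of full support, on which $L_\tau\simeq C$.
\end{theorem}

We look at the very top of the landscape. There $I=H(S)$, which means that the tables $Q_s$ have disjoint supports, so the stimuli compete for response patterns. The gadget below is modelled on the AND vertex of constraint logic \cite{HD}.

\begin{proof}
After barycentric subdivision, $C$ is the clique complex of a graph with vertex set $V$. The stimuli are $0$ and the elements of $V$, with uniform prior. The neuron $X$ has a shared state $*$ and a private state $x_s$ for each stimulus $s$. The states of $Y$ are the vertices, the non-edges, and one extra state $y_v$ for each vertex $v$. Let $Y_v$ consist of $y_v$ and the non-edges that contain $v$.

Given $S=s$, the neuron $X$ takes only the values $*$ and $x_s$. So $Q_s$ is determined by its row $*$, and no other row is shared between stimuli. We prescribe the following marginals.
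\begin{enumerate}
\item Given $S=0$, we have $X=*$ with probability $1/|V|$, and $Y$ is uniform on $V$. The row $*$ has entries $\lambda_v/|V|$, where $\lambda$ is any point of the simplex on $V$.
\item Given $S=v$, we have $X=*$ with probability $1/2$. Also $Y=v$ with probability $1/2$, and otherwise $Y$ is uniform on $Y_v$. The row $*$ has entries $\mu_{v,y}/(2|Y_v|)$ for $y\in Y_v$, where $\mu_v$ is any point of $[0,1]^{Y_v}$. Its remaining entry, in column $v$, vanishes exactly when $\mu_v\equiv1$.
\end{enumerate}
The set $E=\{I=H(S)\}$ is therefore a union of proper faces of $\Delta_P$, described by
\[
\lambda_v>0\ \Rightarrow\ \mu_v\equiv1,\qquad\qquad\mu_{u,y}\,\mu_{v,y}=0\ \text{ for each non-edge }y=\{u,v\}.
\]
These conditions force the support of $\lambda$ to be a clique. Conversely, suppose that the support is a clique. Setting $\mu_v\equiv1$ on it and $\mu_v\equiv0$ elsewhere gives a point of $E$, and the fibre of $E$ over $\lambda$ is star-shaped about that point.

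Thus $(\lambda,\mu)\mapsto\lambda$ maps $E$ onto $|C|$, and its fibres are contractible polyhedra. A continuous surjection of compact polyhedra with such fibres is a homotopy equivalence \cite{Smale}.

Every $\tau$ just below $H(S)$ is regular and has $K_\tau=E$, so $L_\tau\simeq C$ by Lemma \ref{facelemma}. By Lemma \ref{stable}, the same holds for all nearby marginals and levels, including those of full support.
\end{proof}

\section{Open questions and discussion}

\noindent\textbf{Betti numbers as a statistic}

For two binary neurons, our results say what the diagram proposed in \cite{Huang} can contain. Its values can be exponential in the number of stimuli, although $P$ has only $3n-1$ parameters. The coefficient field has to be specified, since for each prime there is an open set of pairs $(P,\tau)$ on which the Betti numbers modulo that prime differ from the rational ones. On the other hand, integral homology already captures the whole stable homotopy type of each level set.

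Our examples with torsion use rare and finely tuned stimuli. We do not know how likely torsion is for random tuning curves, nor the least $n$ for which it occurs.

\vspace{0.5cm}
\noindent\textbf{Before suspending}

Theorem \ref{moorethm} says little about fundamental groups. Which ones occur for two binary neurons? One can also ask for the smallest state spaces for which Corollary \ref{forbidden} fails. Theorem \ref{universal} shows that it fails eventually. The first case to examine is a binary neuron paired with a ternary one, where the pooled table has two free parameters.

\appendix

\section{Extra lemmas}

\subsection{Splitting threshold complexes}\label{naturalproof}

Let $T$ be a threshold complex, and let $T^{[j]}$ be the subcomplex generated by its faces with $j$ elements. The next lemma is an instance of the known fact that ordering the bases of a matroid by a generic weight gives a shelling; see \cite{HS}. We include the short proof.

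\begin{lemma}\label{shell}
If $T$ has a face with $j$ elements, then $\Sigma T^{[j]}$ is homotopy equivalent to a wedge of $j$-spheres.
\end{lemma}

\begin{proof}
The case $j=0$ is clear. Otherwise, increase $g$ slightly so that distinct sets have distinct weights, while $T$ stays the same. Order the $j$-element faces by increasing weight.

Let $A'$ precede $A$. Choose a bijection $f:A\setminus A'\to A'\setminus A$ with $f(x)=-x$ whenever $-x\in A'$. Some $x$ satisfies $g_{f(x)}<g_x$. By the choice of $f$, the set $A''=(A\setminus\{x\})\cup\{f(x)\}$ has no antipodal pair. It is lighter than $A$, so it is an earlier face of $T$. Moreover $A\cap A'\subset A\cap A''=A\setminus\{x\}$.

Our order is therefore a shelling. A pure shellable complex of dimension $j-1$ is homotopy equivalent to a wedge of $(j-1)$-spheres \cite{Bjorner}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{natural}]
Write $\tilde H_j(\Sigma T)=\mathcal Z_j/\mathcal B_j$, where $\mathcal Z_j$ and $\mathcal B_j$ are the cycles and boundaries among the combinations of $j$-element faces. If a nonzero multiple of a cycle is a boundary, then the cycle is supported on $T^{[j+1]}$. By Lemma \ref{shell}, it is then itself a boundary. So the homology is free.

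If there are no $j$-element faces, there is nothing to define. Otherwise, by Lemma \ref{shell}, the Hurewicz map $\pi_j^{st}(\Sigma T^{[j]})\to\tilde H_j(\Sigma T^{[j]})=\mathcal Z_j$ is an isomorphism. Its inverse, followed by the inclusion into $\Sigma T$, gives a homomorphism $\mathcal Z_j\to\pi_j^{st}(\Sigma T)$.

Let $A$ be a face with $j+1$ elements. The cycle $\partial A$ is represented by the suspended boundary of the simplex $A$, which bounds a disc in $\Sigma T$. So the homomorphism kills $\mathcal B_j$, and it induces a section $\rho_j$ of the Hurewicz map. An inclusion $T\subset T'$ restricts to $T^{[j]}\subset T'^{[j]}$, so every step of this construction commutes with it.
\end{proof}

\subsection{Presentations by short sums}

The following is the usual repeated doubling argument; compare \cite{Newman}.

\begin{lemma}\label{presentation}
Every finite abelian group $G$ has a presentation in which each relation sets a sum of one, two or three distinct generators equal to zero. For $|G|\geq2$, it suffices to use $O(\log|G|)$ generators and relations. The number of generators can be increased at will.
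\end{lemma}

\begin{proof}
Given a generator $x$, a new generator $\bar x$ with the relation $x+\bar x=0$ represents $-x$. Negating twice makes a copy of $x$. Given distinct generators $x,y$, a new generator $z$ with $x+y+z=0$ represents $-(x+y)$. Starting from one generator $x$, we can thus reach a generator equal to $mx$ in $O(\log m)$ steps. Setting it to zero gives $\Z/m$.

For general $G$, take the disjoint union of the presentations of its cyclic factors. To add a generator, also add the relation that sets it to zero.
\end{proof}

\section{Calculations for Proposition \ref{realise}}\label{realiseproof}

There will be one rare stimulus for each $v\in V$, and four common stimuli. All constants in error terms may depend on $\Gamma$, but not on the small parameter $\eps$. Put $\kappa=128/7$.

\subsection{The marginals}

A stimulus with firing probabilities $p=q<1/2$ has $t^{min}=-p^2$. The values of $J_s$ at the two ends of its interval are
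\begin{align*}
j^-(p)&=(1-2p)\log(1-2p)-2(1-p)\log(1-p)=p^2+p^3+O(p^4),\\
j^+(p)&=-p\log p-(1-p)\log(1-p).
\end{align*}
Choose $p_0$ so small that $j^+/j^->c(V)$ on $(0,p_0)$. The function $\lambda(p)=p^2/j^-(p)$ is continuous and not constant there, so its range has an interior point $\lambda_0$. Fix a small $\delta>0$. We can then choose $p_v=q_v\in(0,p_0)$ such that
\[
b'_v:=c_v\lambda(p_v)=\lambda_0c_v+\delta b_v\qquad(v\in V).
\]
Set
\[
\mu=\lambda_0(c(V)-h)+\delta b(V),\qquad a'_v=2\kappa\mu\delta b_v-\kappa\delta^2a_v,\qquad\pi_v=\frac{\eps c_v+\eps^2a'_v}{j^-(p_v)} .
\]

The common stimuli have $(p,q)\in\{1/4,3/4\}^2$. Their tables at $t=0$ form a basis of the $2\times2$ matrices, and their average is the uniform table. So there are unique priors $1/4+O(\eps)$ for them that make the pooled table of all the stimuli uniform at $t=0$. For small $\eps$, this defines marginals $P$ of full support to which \eqref{landscape} applies. The box $\Delta_P$ does not depend on $\eps$.

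Near zero, we have
\[
J_s(t)=\frac{t^2}{2\sigma_s}+O(t^3),\qquad J(u)=8u^2+O(u^3),
\]
where $\sigma_s=p_s(1-p_s)q_s(1-q_s)$. For the common stimuli, $\sigma_s=9/256$. Our level will be
\[
\tau=I(0)+\eps(c(V)-h)+\eps^2\big(a'(V)-\kappa\mu^2\big).
\]

\subsection{Faces that fix a common stimulus}

As $\eps\to0$, the function $I-I(0)$ converges uniformly on the box to
\[
\tfrac14\sum J_s(t_s)-J\big(\tfrac14\sum t_s\big),
\]
where the sums run over the four common stimuli. This limit is convex, and it vanishes together with its gradient at $0$. Its Hessian form there is $\frac{256}{9}\cdot\frac14\sum t_s^2-16(\frac14\sum t_s)^2$, which is positive definite in these four variables. So the limit is bounded below by a positive constant on the boundary of their box. For small $\eps$, every face that fixes a common stimulus therefore has $m>\tau$.

\subsection{Faces that fix only rare stimuli}

Consider such a face, and let $x=\sum_{v\text{ fixed}}\pi_vt_v=O(\eps)$. For $\theta$ near $0$, define $t_s(\theta)$ and $u(\theta)$ by $J_s'(t_s(\theta))=\theta=J'(u(\theta))$. Then
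\[
t_s(\theta)=\sigma_s\theta+O(\theta^2),\qquad u(\theta)=\theta/16+O(\theta^2).
\]
Give the free coordinates the values $t_s(\theta)$. By \eqref{landscape}, this is a critical point of $I$ on the face provided that
\[
x=u(\theta)-\sum_{s\text{ free}}\pi_st_s(\theta)=\frac7{256}\theta+O(\eps|\theta|+\theta^2).
\]
This is the condition from \cite{Huang} that noise and signal correlations agree, imposed on the free stimuli only. By the intermediate value theorem, it has a solution $\theta=\frac{256}7x+O(\eps^2)$. By convexity, that solution minimises $I$ on the face. The free stimuli contribute $\frac9{512}\theta^2+O(\eps^3)$ to \eqref{landscape}, and the pooled term contributes $-\frac{16}{512}\theta^2+O(\eps^3)$. Hence
\begin{equation}\label{facevalue}
m=I(0)+\sum_{v\text{ fixed}}\pi_vJ_v(t_v)-\kappa x^2+O(\eps^3).
\end{equation}

If some $v$ is fixed at $t_v^{Max}$, the sum in \eqref{facevalue} is at least $\pi_vj^+(p_v)$. For small $\eps$ this exceeds $\eps c(V)$, and so $m>\tau$.

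There remain the faces that fix a set $E\subset V$ at the lower ends. Write $m(E)$ for the minimum on such a face. Here $x=-\eps b'(E)+O(\eps^2)$, so
\[
m(E)=I(0)+\eps c(E)+\eps^2\big(a'(E)-\kappa b'(E)^2\big)+O(\eps^3).
\]
Put $B=V\setminus E$. If $c(B)\neq h$, then $m(E)-\tau$ has the sign of $h-c(B)$ for small $\eps$. If $c(B)=h$, then $b'(E)=\mu-\delta b(B)$, and the choice of $a'$ gives
\[
m(E)-\tau=\eps^2\kappa\delta^2\big(a(B)-b(B)^2\big)+O(\eps^3).
\]

\subsection{Duality}

For small $\eps$, the level $\tau$ is thus regular, and $N_\tau$ is the complex $\{E\subset V:V\setminus E\notin\Gamma\}$. Combinatorial Alexander duality \cite{BT} gives $\tilde H_j(\Gamma)\cong\tilde H^{|V|-j-3}(N_\tau)$. By \eqref{complement}, Alexander duality in $\Sph^{n-1}$ gives $\tilde H_i(L_\tau)\cong\tilde H^{n-2-i}(N_\tau)$. Since $n=|V|+4$, the two groups agree when $i=j+5$. \qed

\begin{thebibliography}{BRO+14}

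\bibitem[AL12]{AL} A.~Agrachev and A.~Lerario. Systems of quadratic inequalities. \emph{Proc. London Math. Soc.} 105, 2012.

\bibitem[BRO+14]{BROJA} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost and N.~Ay. Quantifying unique information. \emph{Entropy} 16, 2014.

\bibitem[Bj\"o95]{Bjorner} A.~Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}. Elsevier, 1995.

\bibitem[BK88]{BK} A.~Bj\"orner and G.~Kalai. An extended Euler--Poincar\'e theorem. \emph{Acta Math.} 161, 1988.

\bibitem[BT09]{BT} A.~Bj\"orner and M.~Tancer. Combinatorial Alexander duality: a short and elementary proof. \emph{Discrete Comput. Geom.} 42, 2009.

\bibitem[BM06]{BM} F.~Bosio and L.~Meersseman. Real quadrics in $\mathbb C^n$, complex manifolds and convex polytopes. \emph{Acta Math.} 197, 2006.

\bibitem[GSVT09]{GSVT} A.~Globerson, E.~Stark, E.~Vaadia and N.~Tishby. The minimum information principle and its application to neural code analysis. \emph{Proc. Natl. Acad. Sci. USA} 106, 2009.

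\bibitem[HD05]{HD} R.~A. Hearn and E.~D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. \emph{Theoret. Comput. Sci.} 343, 2005.

\bibitem[HS20]{HS} A.~Heaton and J.~A. Samper. Dual matroid polytopes and internal activity of independence complexes. Preprint, 2020.

\bibitem[Hua23]{Huang} C.-P. Huang. How do correlations shape the landscape of information? arXiv:2312.00737.

\bibitem[KS\v{S}12]{KSS} M.~Kova\v{c}evi\'c, I.~Stanojevi\'c and V.~\v{S}enk. On the hardness of entropy minimization and related problems. arXiv:1207.1238.

\bibitem[New17]{Newman} A.~Newman. Small simplicial complexes with prescribed torsion in homology. arXiv:1707.09271.

\bibitem[PW11]{PW} J.~Pakianathan and T.~Winfree. Quota complexes, persistent homology and the Goldbach conjecture. arXiv:1104.4324.

\bibitem[RSJ19]{RSJ} J.~Rauh, M.~Sch\"unemann and J.~Jost. Properties of unique information. arXiv:1912.12505.

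\bibitem[Sch86]{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Sma57]{Smale} S.~Smale. A Vietoris mapping theorem for homotopy. \emph{Proc. Amer. Math. Soc.} 8, 1957.

\bibitem[SW55]{SW} E.~H. Spanier and J.~H.~C. Whitehead. Duality in homotopy theory. \emph{Mathematika} 2, 1955.

\bibitem[WP22]{WP} B.~Wang and C.~R. Ponce. On the level sets and invariance of neural tuning landscapes. arXiv:2212.13285.

\end{thebibliography}

\end{document}
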